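\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ROC}{\mathrm{ROC}}
\newcommand{\se}{\mathit{se}}
\newcommand{\fpf}{\mathit{fpf}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmrk}{Remark}

\begin{document}

\begin{center}
\textbf{Minimax Rates and Confidence Bands for the Optimal \\ Receiver Operating Characteristic Curve}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The optimal receiver operating characteristic (ROC) curve records the best trade-off between sensitivity and specificity that a panel of $p$ biomarkers allows. A confidence band built around a fitted classifier, such as a weighted support vector machine, describes only that classifier. Existing root-$n$ inference for the optimal curve over nonparametric smoothness classes requires the risk score to have more than $p/2$ derivatives. We determine how much smoothness is needed. If the risk score has smoothness $s$ and the optimal curve has smoothness $\nu\ge2$, then uniformly valid bands of width $n^{-1/2}$ exist when $s>\theta(\nu)p$ and do not exist when $s<\theta(\nu)p$. The function $\theta$ is explicit and decreases from $1/2$ to $1/4$ through infinitely many regimes. Above the threshold we construct a band with asymptotically exact coverage and the same width as if the risk score were known, assuming no smoothness of the biomarker density. We also find the minimax exponent for estimating the curve for every $s\ge p/4$. For $\theta(\nu)p<s<p/2$, the optimal curve can be estimated at the root-$n$ rate even though no learning method can be guaranteed to produce classifiers that come this close to it.
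\end{abstract}

\section{Introduction}

When a diagnostic test built from several biomarkers performs poorly, an investigator must decide whether to look for a better classifier or for better biomarkers. The relevant benchmark is the optimal receiver operating characteristic (ROC) curve, which gives the largest sensitivity attainable at each false positive fraction. It is the ROC curve of the risk score, the conditional probability of disease given the biomarkers (McIntosh and Pepe, 2002; Pepe, 2003). We ask when this curve admits nonparametric confidence bands of the parametric width $n^{-1/2}$, and we find the threshold.

Luckett et al.\ (2018) study the weighted support vector machine (SVM) as a nonparametric estimator of the optimal curve. They give consistency results and, for linear and polynomial kernels, a bootstrap band for the ROC curve of the fitted classifiers. The distance from that curve to the optimal one is not quantified. Cl\'emen\c{c}on and Vayatis (2010) obtain rates for estimating the optimal curve by combining fitted classifiers. Hsu and Lieli (2021) give bands when the risk score is parametric, and Shi, Wang, and Ma (2026) give finite-sample bands when its level sets lie in a Vapnik--Chervonenkis (VC) class. With a nonparametric score, root-$n$ results for the optimal curve and for the related optimal value in treatment allocation use a first-order expansion (Luedtke and van der Laan, 2016; Feng, Hong, and Nekipelov, 2024). When the score has a bounded density, the remainder is quadratic, so the score must be estimated faster than $n^{-1/4}$. For a score with $s$ derivatives in $p$ dimensions, this means $s>p/2$.

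The theory of nonlinear functionals suggests two different answers. Smooth integral functionals are estimable at the root-$n$ rate once $s>p/4$ (Bickel and Ritov, 1988; Birg\'e and Massart, 1995; Kerkyacharian and Picard, 1996; Robins et al., 2008). For functionals with a kink, such as the $L_1$ norm, plug-in estimators can be improved only by logarithmic factors (Lepski, Nemirovski, and Spokoiny, 1999). Each point of the optimal ROC curve is a functional with a kink. However, ROC analysis customarily treats the curve as a smooth function of the false positive fraction, and this ties the different points together. We show that if the curve has smoothness $\nu\ge2$, the root-$n$ threshold is $s=\theta(\nu)p$, where
\begin{equation}\label{theta}
\theta(\nu)=\sup_{k=2,3,\ldots}\theta_k(\nu),\qquad
\theta_k(\nu)=\frac{(k-1)(\nu+k-2)}{k\{2(\nu-1)(k-1)+1\}}.
\end{equation}
For example, $\theta(2)=1/2$, $\theta(3)=3/10$, and $\theta(\nu)\to1/4$ as $\nu\to\infty$. The index $k$ is the order of a term in an expansion of the functional. In the classical smooth problems the quadratic term determines the rate. Here the decisive order depends on $\nu$ and takes infinitely many values.

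Several of our tools come from earlier work. Levy and van der Laan (2018) smooth in the threshold to estimate the distribution of a treatment effect. Expansions around a pilot estimator, with independent subsamples for different factors, appear in Nemirovski (2000) and Newey and Robins (2018). Truncating products across resolution levels follows Kerkyacharian and Picard (1996) and Robins et al.\ (2008). The lower bound uses priors with matching moments, as in Lepski et al.\ (1999), and a design with gaps, as in Audibert and Tsybakov (2007). Its main new ingredient is a way to perturb the score at a fine spatial scale while keeping the ROC curve smooth.

Section~\ref{setup} defines the estimator and the confidence band. Section~\ref{theory} gives the minimax exponent and a lower bound for fitted classifiers. Section~\ref{examples} evaluates the threshold in some standard settings, and Section~\ref{conc} lists what remains open. Upper bounds are proved in Appendix A and lower bounds in Appendix B.

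\section{The Optimal ROC Curve}\label{setup}

\subsection{ROC Curve Estimation}

We observe $n$ independent copies of $(A,\bX)$, with disease status $A\in\{-1,1\}$ and biomarkers $\bX\in\mathbb{R}^p$. Write $Y=1(A=1)$, $\rho=\E Y$, and $\eta(\bx)=\E(Y\mid\bX=\bx)$, and let $\E_n$ denote the sample average. If false negatives cost $\alpha$ and false positives cost $1-\alpha$, the Bayes classifier reports disease when $\eta(\bX)>t$, where $t=1-\alpha$. Its sensitivity and false positive fraction are
\[
\se(t)=\Pr\{\eta(\bX)>t\mid A=1\},\qquad \fpf(t)=\Pr\{\eta(\bX)>t\mid A=-1\}.
\]
Let $\ROC^*(u)$ be the largest sensitivity of a possibly randomized classifier with false positive fraction at most $u$, and define
\[
V(t)=\E\{\eta(\bX)-t\}_+ .
\]
A classifier that reports disease with probability $D(\bx)$, and has operating characteristics $\se_D$ and $\fpf_D$, satisfies
\begin{equation}\label{regret}
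V(t)-\{\rho(1-t)\se_D-(1-\rho)t\,\fpf_D\}
=\E\Big[|\eta(\bX)-t|\,\big|D(\bX)-1\{\eta(\bX)>t\}\big|\Big].
\end{equation}
The right side is nonnegative and vanishes for the Bayes classifier. Hence, if $\fpf(t_u)=u$,
\begin{equation}\label{dual}
\ROC^*(u)=\min_{0<t<1}\Lambda(t,u)=\Lambda(t_u,u),\qquad
\Lambda(t,u)=\frac{V(t)+(1-\rho)tu}{\rho(1-t)}.
\end{equation}

The H\"older norm of order $\sigma>0$ is the maximum of the sup norms of the derivatives of order less than $\sigma$ and the H\"older constants, with exponent $\sigma+1-\lceil\sigma\rceil$, of those of order $\lceil\sigma\rceil-1$. For $\sigma=0$ it is the sup norm. Fix $s>0$, $\nu\ge2$, and $L>1$. Fix also nondegenerate compact intervals $U,T\subset(0,1)$, of false positive fractions and thresholds respectively, and an open interval $T^+$ with $T\subset T^+\subseteq(0,1)$. Let $\mathcal{P}$ be the class of distributions satisfying the following conditions.
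\begin{itemize}
\item[(C1)] $\bX$ has support $\mathcal{X}\subseteq[-1,1]^p$ and a density bounded by $L$, and $\Pr(|\bX-\bx|\le h)\ge h^p/L$ for all $\bx\in\mathcal{X}$ and $0<h\le1$.
\item[(C2)] On $\mathcal{X}$, $\eta$ agrees with a function on $\mathbb{R}^p$ whose H\"older norm of order $s$ is at most $L$.
\item[(C3)] On $T^+$, $\eta(\bX)$ has a density $g\ge1/L$ whose H\"older norm of order $\nu-2$ is at most $L$.
\item[(C4)] For each $u\in U$ there is a $t_u\in T$ with $\fpf(t_u)=u$.
\end{itemize}

\begin{rmrk}
Condition (C1) is a form of the strong density assumption of Audibert and Tsybakov (2007). It holds for any density on the cube that is bounded away from zero and infinity. Condition (C3) describes the optimal curve. The slope of $\ROC^*$ at $u$ is $\ell(t_u)$, where
\[
\ell(t)=\frac{(1-\rho)t}{\rho(1-t)},
\]
and $\fpf'(t)=-(1-t)g(t)/(1-\rho)$. Thus (C3) says that the relevant part of the curve has smoothness $\nu$ and curvature bounded away from zero. It also keeps $\rho$ away from $0$ and $1$. Condition (C4) says that this part includes $U$.
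\end{rmrk}

The attainable accuracy is governed by the exponents
\begin{equation}\label{rk}
r_k=\frac{\nu k}{2\nu+2k-3+(p/s)(1-1/k)(\nu+k-2)},\qquad r_*=\inf_{k\ge2}r_k .
\end{equation}
Note that $r_k\to\nu s/(2s+p)$ as $k\to\infty$. Our estimator has a tuning exponent $\beta$ with
\begin{equation}\label{beta}
0<\beta<\min(r_*,\,2s/p).
\end{equation}
Set $\epsilon=n^{-\beta}$, $b=\epsilon^{1/\nu}$, and $h_j=2^{-j}n^{-1/(2s+p)}$. By (\ref{beta}), $h_0^s/b$ is a negative power of $n$, so there is an integer $K\ge2$, free of $n$, with $(h_0^s/b)^{K+1}\le\epsilon$. Let $J$ be the smallest positive integer with $h_J^{2s}\le\epsilon$. For $2\le k\le K$, let
\[
\mathcal{J}_k=\big\{(j_1,\ldots,j_k)\in\{1,\ldots,J\}^k:\ (h_{j_1}\cdots h_{j_k})^s>\epsilon\, b^{k-2}\big\}.
\]
Take an infinitely differentiable kernel $\kappa$ supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\ldots,\lceil\nu\rceil$, and define
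\[
\psi(z)=\int(z-bv)_+\,\kappa(v)\,dv .
\]
The \emph{local fit} with bandwidth $h$ at $\bx$ is the value at $\bx$ of the least squares polynomial of degree $\lceil s\rceil-1$ for $Y$, computed from the observations within distance $h$ of $\bx$. We set it to zero if the polynomial is not unique. With $m=\lfloor n/\log^3n\rfloor$ and $n$ large, the estimator is defined as follows.
\begin{enumerate}
\item Set aside a pilot sample of size $m$. Let $\widehat\eta$ be its local fit with bandwidth $h_0$, and put $w_{k,t}(\bx)=\psi^{(k)}\{\widehat\eta(\bx)-t\}/k!$.
\item From the other observations form $B=\lceil\log^2n\rceil$ disjoint batches. Each consists of $K$ training samples and one evaluation sample, all disjoint and of size $m$.
\item Within each batch:
\begin{enumerate}
\item For $1\le j<J$, let $\widehat\eta^{(i)}_j$ be the local fit with bandwidth $h_j$ from training sample $i$. At an evaluation point $(\bX,Y)$, put $\widehat\eta^{(i)}_0=\widehat\eta(\bX)$ and $\widehat\eta^{(i)}_J=Y$. Let $\Delta^{(i)}_j=\widehat\eta^{(i)}_j-\widehat\eta^{(i)}_{j-1}$.
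\item With $\E_m$ denoting the average over the evaluation sample, compute
\[
\widehat\Gamma(t)=\sum_{k=2}^K\ \sum_{(j_1,\ldots,j_k)\in\mathcal{J}_k}\E_m\Big\{w_{k,t}(\bX)\prod_{i=1}^k\Delta^{(i)}_{j_i}\Big\}.
\]
\end{enumerate}
\item With $\E_n'$ denoting the average over all observations outside the pilot sample, set
\[
\widehat V(t)=\E_n'\big[w_{0,t}(\bX)+w_{1,t}(\bX)\{Y-\widehat\eta(\bX)\}\big]+\operatorname*{median}_{\text{batches}}\widehat\Gamma(t).
\]
\item Define $\widehat\Lambda$ by substituting $\widehat V$ and $\widehat\rho=\E_nY$ in (\ref{dual}). Let $T_n$ consist of $n$ equally spaced points spanning $T$. Set $\widehat\ROC(u)=\min_{t\in T_n}\widehat\Lambda(t,u)$, and let $\widehat t_u$ be a minimizer.
\end{enumerate}

\begin{rmrk}
The products in Step 3 estimate the powers $(\eta-\widehat\eta)^k$ in a Taylor expansion of $\E\psi\{\eta(\bX)-t\}$. The set $\mathcal{J}_k$ retains a product only if its contribution could exceed $\epsilon$. Using the label itself as the finest resolution level removes any need to estimate the density of $\bX$. As a minimum of increasing linear functions, $\widehat\ROC$ is increasing and concave.
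\end{rmrk}

\subsection{Confidence Bands}

Rearranging (\ref{rk}) shows that $r_k-1/2$ has the sign of $s-\theta_k(\nu)p$, and the same holds for the limits as $k\to\infty$. Also $\theta(\nu)\ge\theta_2(\nu)>1/4$. Therefore (\ref{beta}) allows $\beta>1/2$ whenever $s>\theta(\nu)p$.

Let $\widetilde{\se}(t)$ and $\widetilde{\fpf}(t)$ be the fractions of diseased and nondiseased subjects in the sample whose true score $\eta(\bX_i)$ exceeds $t$, and put
\[
Z_n(t)=\{\widetilde{\se}(t)-\se(t)\}-\ell(t)\{\widetilde{\fpf}(t)-\fpf(t)\}.
\]
Then $Z_n(t_u)$ is the leading error term of the empirical ROC curve of the true scores (Hsieh and Turnbull, 1996). The next result shows that our estimator has the same leading term.

\begin{thm}\label{linear}
Suppose that $s>\theta(\nu)p$, and choose $\beta>1/2$ satisfying (\ref{beta}). Then, uniformly over $\mathcal{P}$,
\[
\sup_{u\in U}\big|\widehat\ROC(u)-\ROC^*(u)-Z_n(t_u)\big|=o_P(n^{-1/2}).
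\]
\end{thm}

To form a band of level $1-\gamma$, take independent standard Brownian bridges $\mathbb{B}_1$ and $\mathbb{B}_2$ and consider
\begin{equation}\label{gauss}
\mathbb{G}(u)=\rho^{-1/2}\,\mathbb{B}_1\{\ROC^*(u)\}-(1-\rho)^{-1/2}\,\ell(t_u)\,\mathbb{B}_2(u).
\end{equation}
Replace $\rho$, $t_u$, and $\ROC^*(u)$ by $\widehat\rho$, $\widehat t_u$, and $\widehat\ROC(u)$, the last truncated to $[0,1]$. Let $\widehat q$ be the $1-\gamma$ quantile of the resulting $\sup_{u\in U}|\mathbb{G}(u)|$ given the data. It can be computed by simulation.

\begin{cor}\label{band}
Under the conditions of Theorem~\ref{linear}, $\widehat q=O_P(1)$ uniformly over $\mathcal{P}$, and
\[
\sup_{P\in\mathcal{P}}\Big|P\Big\{|\widehat\ROC(u)-\ROC^*(u)|\le n^{-1/2}\,\widehat q\ \text{ for all }u\in U\Big\}-(1-\gamma)\Big|\longrightarrow0 .
\]
\end{cor}

\section{Minimax Rates}\label{theory}

Let $r=\min(1/2,r_*)$, and write $\|\cdot\|_U$ for the sup norm on $U$. Below, ``$L$ large'' means that $L$ exceeds a constant depending only on $p,s,\nu,T$, and $U$.

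\begin{thm}\label{minimax}
\emph{(i)} Let $\beta'<\min(r,2s/p)$. If $\beta>\beta'$ satisfies (\ref{beta}), then
\[
\sup_{P\in\mathcal{P}}P\big(\|\widehat\ROC-\ROC^*\|_U>n^{-\beta'}\big)\longrightarrow0 .
\]
\emph{(ii)} Let $\beta'>r$ and let $L$ be large. Every sequence of estimators $\widetilde R_n$ satisfies
\[
\liminf_{n\to\infty}\ \sup_{P\in\mathcal{P}}P\big(\|\widetilde R_n-\ROC^*\|_U>n^{-\beta'}\big)\ge1/2 .
\]
Moreover, if a band on $U$ covers $\ROC^*$ with probability at least $1-\gamma-o(1)$ uniformly over $\mathcal{P}$, then its maximal width exceeds $n^{-\beta'}$ with probability at least $1-2\gamma-o(1)$ under some sequence $P_n\in\mathcal{P}$.
\end{thm}

The minimax rate is therefore $n^{-r+o(1)}$ whenever $r\le2s/p$, which includes all $s\ge p/4$. If $s<\theta(\nu)p$, then $r<1/2$, so the threshold in Theorem~\ref{linear} and Corollary~\ref{band} cannot be lowered by any method. The following lemma describes its shape.

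\begin{lem}\label{shape}
Let $\nu_0=(3+\sqrt3)/2$. The function $\theta$ is nonincreasing on $[2,\infty)$. It equals $1/(2\nu-2)$ for $2\le\nu\le\nu_0$ and $\nu/(4\nu-2)$ for $\nu\ge3$. For $\nu>\nu_0$ the supremum in (\ref{theta}) is attained, and the maximizing $k$ tends to infinity as $\nu\downarrow\nu_0$.
\end{lem}

Smoothness of the optimal curve makes it easier to estimate, but does not make it easier to attain. Consider any procedure that outputs at most $n^{C}$ classifiers, for a fixed $C$. An example is the weighted SVM fitted over a grid of weights, kernels, and penalties. Let $\ROC_{\mathrm{fit}}(u)$ be the largest true sensitivity among mixtures of these classifiers with true false positive fraction at most $u$, or zero if there is no such mixture.

\begin{thm}\label{fitted}
Let $s<p$, $\beta'>2s/(2s+p)$, and $L$ be large. For every $\nu\ge2$ and every such procedure, there are $P_n\in\mathcal{P}$ with
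\[
P_n\big(\|\ROC^*-\ROC_{\mathrm{fit}}\|_U>n^{-\beta'}\big)\longrightarrow1 .
\]
\end{thm}

Thus, for $s<p/2$, a band of width $O(n^{-1/2})$ that covers the ROC curve of the fitted classifiers will miss the optimal curve in the worst case. Corollary~\ref{band} remains valid down to $\theta(\nu)p$.

\section{Examples}\label{examples}

Table~\ref{tab} gives some values of the threshold. Most of the gain comes from a single derivative of the ROC curve beyond the second. If the optimal curve is infinitely differentiable with nonzero curvature, as is a binormal curve with equal variances, then any $s>p/4$ suffices.

\begin{table}[h!]
\caption{Root-$n$ threshold for $s/p$ and the order $k$ that determines it.}\label{tab}
\centering
\begin{tabular}{c|ccccccc}
\hline
$\nu$ & $2$ & $9/4$ & $5/2$ & $11/4$ & $3$ & $4$ & $\to\infty$\\
\hline
$\theta(\nu)$ & $1/2$ & $2/5$ & $65/192$ & $5/16$ & $3/10$ & $2/7$ & $1/4$\\
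$k$ & $\infty$ & $\infty$ & $6$ & $3$ & $2$ & $2$ & $2$\\
\hline
\end{tabular}
\end{table}

Smoothness of the curve also follows from the usual assumption of regular decision boundaries.

\begin{cor}\label{regular}
Let $P$ satisfy (C1), (C2), and (C4) with $s>1$. Suppose that the level sets $\{\bx\in\mathcal{X}:\eta(\bx)=t\}$, for $t$ in the closure of $T^+$, are nonempty, lie in the interior of $\mathcal{X}$, and contain no critical point of $\eta$. Suppose also that the density of $\bX$ is H\"older of order $s-1$ near these sets. If $s\ge(p+2)/4$, the band of Corollary~\ref{band}, computed with $\nu=s+1$, has asymptotic coverage $1-\gamma$ under $P$.
\end{cor}

With ten biomarkers, the largest number in the simulations of Luckett et al.\ (2018), three derivatives suffice, whereas the first-order condition asks for more than five. With two derivatives, the admissible number of biomarkers rises from three to six.

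\section{Conclusion}\label{conc}

We have located the smoothness threshold for root-$n$ confidence bands for the optimal ROC curve. It depends on the smoothness of the curve as well as that of the risk score. When $\nu>2$ it lies strictly below the smoothness needed to learn classifiers of the same accuracy, so a biomarker panel can be evaluated more precisely than it can be exploited.

Several questions remain. We have not determined logarithmic factors or treated the boundary case $s=\theta(\nu)p$. For $s<p/4$, our upper and lower exponents differ when $2s/p<r$. The estimator takes $s$ and $\nu$ as given, and it splits the sample many times to simplify the proof. We have not studied its finite-sample behavior, and a practical version would need to reuse the data.

\section*{Appendix A}
\setcounter{thm}{0}
\renewcommand{\thethm}{A.\arabic{thm}}

All constants and stochastic orders in this appendix are uniform over $\mathcal{P}$, and $n$ is large. We write $x\lesssim y$ if $x\le C(\log n)^Cy$ for a constant $C$. Put $v_j=1/(nh_j^p)$. Since $h_J\ge\min\{h_0,\epsilon^{1/(2s)}\}/2$ and $\beta<2s/p$, there is a $c>0$ such that
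\begin{equation}\label{scales}
h_i^{2s}\le h_0^{2s}=v_0\le v_j\le n^{-c}\qquad(0\le i,j\le J).
\end{equation}
We begin with standard properties of local fits.

\begin{lem}\label{local}
With probability tending to one, the following hold.
\begin{itemize}
\item[(a)] $\sup_{\mathcal{X}}|\widehat\eta-\eta|\lesssim h_0^s$.
\item[(b)] For every training fit $\widehat\eta^{(i)}_j$, $1\le j<J$, and every $\bx\in\mathcal{X}$, the bias given the training covariates is $O(h_j^s)$ and the conditional variance is $\lesssim v_j$.
\end{itemize}
\end{lem}

\begin{proof}
Fix a sample of size $m$ and $h=h_j$. Let $\mathbf{e}(\by)$ be the vector of monomials of degree less than $s$, multiplied by $1(|\by|\le1)$, and write $\mathbf{e}_\bx=\mathbf{e}\{(\bX-\bx)/h\}$. By compactness there is a $c_1>0$ such that, for every unit vector $\mathbf{a}$, the set $\{|\by|\le1:|\mathbf{a}^\intercal\mathbf{e}(\by)|\le c_1\}$ has volume at most $1/(2L^2)$. By (C1), the smallest eigenvalue of $h^{-p}\E\,\mathbf{e}_\bx\mathbf{e}_\bx^\intercal$ is then at least $c_1^2/(2L)$.

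We use the following form of Talagrand's inequality (Gin\'e and Guillou, 2002). For a uniformly bounded VC class with variances at most $\sigma^2$, where $m\sigma^2$ exceeds a positive power of $n$, the averages of $m\le n$ observations are uniformly within $C\sigma(\log n/m)^{1/2}$ of their means with probability at least $1-1/n$. Apply this to the entries of $\mathbf{e}_\bx\mathbf{e}_\bx^\intercal$ and $\mathbf{e}_\bx\{Y-\eta(\bX)\}$, indexed by $\bx$, with $\sigma^2=Ch^p$.

The first application shows that the fit at $\bx$ is a weighted sum of $O(mh^p)$ labels, with weights of size $O\{1/(mh^p)\}$ that reproduce polynomials of degree less than $s$. Together with (C2), this gives the bias and variance bounds. The second bounds the stochastic error of the fit by $C\{\log n/(mh^p)\}^{1/2}$ uniformly in $\bx$, which gives (a). There are $\lesssim1$ fits, so a union bound finishes the proof.
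\end{proof}

The main step compares $\widehat V$ with $\widetilde V(t)=\E_n[(Y-t)1\{\eta(\bX)>t\}]$.

\begin{lem}\label{value}
Under (\ref{beta}), $\max_{t\in T_n}|\widehat V(t)-\widetilde V(t)|=O_P(\epsilon\log^Cn)+o_P(n^{-1/2})$ for some constant $C$.
\end{lem}

\begin{proof}
We work on the event of Lemma~\ref{local}. Put $\delta=\eta-\widehat\eta$, so that $|\delta|\le b$ on $\mathcal{X}$. Expectations of functions of $\bX$ are taken with the fitted functions held fixed.

\emph{Step 1: expansion.} We have $\psi(z)=z_+$ for $|z|\ge b$, $|\psi'|\le C$, and $|\psi^{(k)}(z)|\le Cb^{1-k}1(|z|\le b)$ for $2\le k\le K+1$. By (C3), $\Pr\{|\eta(\bX)-t|\le2b\}\le Cb$ for $t\in T$. Hence
\begin{equation}\label{weights}
\sup|w_{k,t}|\le Cb^{1-k},\qquad \E|w_{k,t}|\le Cb^{2-k}\qquad(2\le k\le K).
\end{equation}
Since $V''=g$ on $T^+$, condition (C3) and the vanishing moments of $\kappa$ give
\[
\E\psi\{\eta(\bX)-t\}=\int V(t+bv)\kappa(v)\,dv=V(t)+O(b^\nu).
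\]
Expand $\psi(\eta-t)$ around $\widehat\eta-t$ to order $K$. The remainder vanishes unless $|\eta-t|\le2b$, so its expectation is at most $Cb^2(\sup|\delta|/b)^{K+1}\lesssim\epsilon$. With $f_t=w_{0,t}+w_{1,t}(Y-\widehat\eta)$, we obtain
\begin{equation}\label{expand}
|V(t)-\E f_t-\Gamma(t)|\lesssim\epsilon,\qquad \Gamma(t)=\sum_{k=2}^K\E(w_{k,t}\delta^k).
\end{equation}

\emph{Step 2: the linear term.} Let $f^0_t=(Y-t)1(\eta>t)$, which has mean $V(t)$. Then $|f_t-f^0_t|\le C\,1(|\eta-t|\le2b)$. Conditionally on the pilot sample alone, Bernstein's inequality shows that, with probability tending to one,
\[
\max_{t\in T_n}|(\E_n'-\E)(f_t-f^0_t)|\lesssim(b/n)^{1/2}+1/n .
\]
The Dvoretzky--Kiefer--Wolfowitz inequality gives $\sup_t|(\E_n'-\E_n)f^0_t|=O_P(\sqrt m/n)$. Therefore, uniformly over $T_n$,
\begin{equation}\label{first}
\E_n'f_t=\E f_t+\widetilde V(t)-V(t)+o_P(n^{-1/2}).
\end{equation}

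\emph{Step 3: bias of one batch.} Now condition on the pilot sample and all training covariates. Let $\bar\Delta^{(i)}_j(\bx)$ be $\Delta^{(i)}_j$ evaluated at $\bx$, with $Y$ replaced by $\eta(\bx)$, and let $d^{(i)}_j(\bx)$ be its conditional mean. By Lemma~\ref{local} and (\ref{scales}),
\begin{equation}\label{incr}
\sum_{j=1}^Jd^{(i)}_j=\delta,\qquad |d^{(i)}_j(\bx)|\lesssim h_j^s,\qquad \E\{\bar\Delta^{(i)}_j(\bx)^2\}\lesssim v_j .
\end{equation}
Increments with different $i$ are independent. Also, $\bar\Delta^{(i)}_j(\bx)$ and $\bar\Delta^{(i)}_j(\bx')$ are independent if $|\bx-\bx'|>4h_j$, because they then use disjoint sets of labels.

An element of $\mathcal{J}_k$ has at most one coordinate equal to $J$, since $h_J^{2s}h_0^{s(k-2)}\le\epsilon b^{k-2}$. Each product in $\widehat\Gamma(t)$ is thus affine in the evaluation label, and its mean is $\E(w_{k,t}\prod_id^{(i)}_{j_i})$. By (\ref{incr}), the sum of these expressions over all of $\{1,\ldots,J\}^k$ is $\E(w_{k,t}\delta^k)$. By (\ref{weights}), an index outside $\mathcal{J}_k$ contributes $\lesssim b^{2-k}\prod_ih_{j_i}^s\le\epsilon$. As $J^K\lesssim1$, the bias of $\widehat\Gamma(t)$ for $\Gamma(t)$ is $\lesssim\epsilon$.

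\emph{Step 4: variance of one batch.} Fix an element of $\mathcal{J}_k$, and relabel the training samples so that $j_1\ge\cdots\ge j_k$. We claim that the corresponding term has variance
\begin{equation}\label{var}
\lesssim n^{-1}b^{3-2k}\,v_{j_2}\cdots v_{j_k}.
\end{equation}
Decompose the variance by conditioning on the training labels. The expected conditional variance is at most $m^{-1}\E\{w_{k,t}^2\prod_i(\Delta^{(i)}_{j_i})^2\}$. Only the first increment can involve $Y$, and its second moment is $\lesssim1$. So this part obeys (\ref{var}), by (\ref{weights}) and (\ref{incr}).

The other part is the variance of $\int w_{k,t}\,\Pi\,dP$, where $\Pi(\bx)=\prod_i\bar\Delta^{(i)}_{j_i}(\bx)$. The covariance of $\Pi(\bx)$ and $\Pi(\bx')$ is zero if $|\bx-\bx'|>4h_{j_k}$. Otherwise let $l$ be the smallest index with $|\bx-\bx'|\le4h_{j_l}$. For $i<l$ the $i$th increments at the two points are independent, so
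\[
|\mathrm{Cov}\{\Pi(\bx),\Pi(\bx')\}|\lesssim\prod_{i<l}h_{j_i}^{2s}\prod_{i\ge l}v_{j_i}\le v_{j_l}\cdot v_{j_2}\cdots v_{j_k},
\]
where we used $h_{j_i}^{2s}\le v_{j_{i+1}}$. For fixed $\bx$, the points $\bx'$ with this value of $l$ have probability at most $Ch_{j_l}^p=C/(nv_{j_l})$. Integrating with the help of (\ref{weights}) and summing over $l$ proves (\ref{var}).

Since $v_{j_1}$ is the largest of the $k$ variances, the definition of $\mathcal{J}_k$ gives
\[
v_{j_2}\cdots v_{j_k}\le(v_{j_1}\cdots v_{j_k})^{1-1/k}\le n^{-(k-1)}\,b^{-(p/s)(1-1/k)(\nu+k-2)} .
\]
By (\ref{rk}) and $\epsilon=b^\nu$, the expression in (\ref{var}) is therefore at most
\[
\epsilon^2\,n^{-k}b^{-\nu k/r_k}=\epsilon^2\,n^{-k(1-\beta/r_k)}\le\epsilon^2 .
\]

\emph{Step 5: the median.} By Steps 3 and 4, each batch estimates $\Gamma(t)$ with conditional root mean squared error at most some $\bar\epsilon\lesssim\epsilon$. It is within $2\bar\epsilon$ of $\Gamma(t)$ with probability at least $3/4$. The batches are conditionally independent, so by Hoeffding's inequality their median is within $2\bar\epsilon$ at every $t\in T_n$ with probability at least $1-ne^{-B/8}\to1$. Combine this with (\ref{expand}) and (\ref{first}).
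\end{proof}

\begin{proof}[Proof of Theorems~\ref{linear} and \ref{minimax}(i)]
We have $V(t)=\rho(1-t)\se(t)-(1-\rho)t\,\fpf(t)$, and so $\Lambda(t,u)=\se(t)+\ell(t)\{u-\fpf(t)\}$. The same algebra applies to $\widetilde V$, with $\widehat\rho$, $\widetilde{\se}$, and $\widetilde{\fpf}$. Let $\widehat\ell$ be $\ell$ with $\widehat\rho$ in place of $\rho$. Lemma~\ref{value} gives, uniformly on $T_n\times U$,
\begin{equation}\label{lam}
(\widehat\Lambda-\Lambda)(t,u)=Z_n(t)+\{\widehat\ell(t)-\ell(t)\}\{u-\widetilde{\fpf}(t)\}+O_P(\epsilon\log^Cn)+o_P(n^{-1/2}).
\end{equation}
Both $Z_n$ and $\widehat\ell-\ell$ are $O_P(n^{-1/2})$ uniformly on $T$.

The function $t\mapsto\rho(1-t)\{\Lambda(t,u)-\ROC^*(u)\}$ is nonnegative, vanishes at $t_u$, and has second derivative $g$ on $T^+$. Hence, for $t\in T$,
\begin{equation}\label{quad}
c(t-t_u)^2\le\Lambda(t,u)-\ROC^*(u)\le C(t-t_u)^2 .
\end{equation}
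If $t_u'$ is the point of $T_n$ nearest to $t_u$, it follows that
\begin{equation}\label{sandwich}
(\widehat\Lambda-\Lambda)(\widehat t_u,u)\le\widehat\ROC(u)-\ROC^*(u)\le(\widehat\Lambda-\Lambda)(t'_u,u)+O(n^{-2}).
\end{equation}
This proves Theorem~\ref{minimax}(i). Together with (\ref{quad}), it also gives $\sup_U|\widehat t_u-t_u|=o_P(1)$.

Given the labels, $\widetilde{\se}$ and $\widetilde{\fpf}$ are distributed as two independent uniform empirical distribution functions, evaluated at $\se(t)$ and $\fpf(t)$. These arguments are uniformly Lipschitz on $T$. Thus $\sqrt nZ_n$ is asymptotically equicontinuous on $T$, uniformly over $\mathcal{P}$. At $t=\widehat t_u$ and at $t=t'_u$ we therefore have $Z_n(t)=Z_n(t_u)+o_P(n^{-1/2})$ and $u-\widetilde{\fpf}(t)=o_P(1)$, uniformly in $u$. For $\beta>1/2$, (\ref{lam}) and (\ref{sandwich}) now prove Theorem~\ref{linear}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{band}]
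Consider any sequence of distributions in $\mathcal{P}$. The maps $u\mapsto t_u$ and $u\mapsto\ROC^*(u)$ are uniformly Lipschitz on $U$. Every subsequence thus has a further subsequence along which they converge uniformly and $\rho$ converges. Along it, Theorem~\ref{linear}, the representation by uniform empirical distribution functions, and Donsker's theorem give $\sqrt n(\widehat\ROC-\ROC^*)\rightsquigarrow\mathbb{G}$, where $\mathbb{G}$ is (\ref{gauss}) with the limiting parameters.

The estimates substituted in (\ref{gauss}) are uniformly consistent, so the conditional law of the simulated process converges in probability to the same limit. The sup norm of a nonzero centered Gaussian process with continuous paths on $U$ has a continuous distribution function that is strictly increasing on $(0,\infty)$ (see Tsirel'son, 1975). Hence $\widehat q$ converges in probability to its $1-\gamma$ quantile, and the coverage tends to $1-\gamma$.
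\end{proof}

\begin{proof}[Proof of Lemma~\ref{shape}]
The derivative of $\theta_k$ has the sign of $1-2(k-1)^2<0$. As $k\to\infty$, $\theta_k\to1/(2\nu-2)$, and $\theta_k-1/(2\nu-2)$ has the sign of
\[
2(\nu-1)(\nu-2)(k-1)-k .
\]
Since $2(\nu_0-1)(\nu_0-2)=1$, this is negative for every $k$ when $\nu\le\nu_0$. When $\nu>\nu_0$ it is positive for large $k$, so the supremum is attained. A maximizer satisfies $k/(k-1)<2(\nu-1)(\nu-2)$, which forces $k\to\infty$ as $\nu\downarrow\nu_0$. Finally, $\theta_2-\theta_k$ has the sign of $(k-2)\{2(\nu^2-3\nu+1)(k-1)-\nu\}$, which is nonnegative for $\nu\ge3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{regular}]
Cover the level sets by finitely many neighborhoods, in each of which $\eta$ can replace one coordinate. After a smooth partition of unity and this change of variables, $g$ is a finite sum of integrals, over the other coordinates, of functions that are H\"older of order $s-1$. It is positive, since (C1) bounds the density of $\bX$ from below near the level sets. So (C3) holds with $\nu=s+1$, after enlarging $L$.

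As $p\le4s-2$, it remains to show that $\theta(s+1)<s/(4s-2)$. This bound holds for $\theta_2(s+1)=(s+1)/(4s+2)$, and it holds for the limit $1/(2s)$ because $s>1$. For $k\ge3$ we have $\theta_k(s+1)<(s+k-1)/(2sk+1)$, and
\[
s(2sk+1)-(4s-2)(s+k-1)=(2k-4)(s-1)^2+2-s\ge2s^2-5s+4>0 . \qedhere
\]
\end{proof}

\section*{Appendix B}
\setcounter{thm}{0}
\renewcommand{\thethm}{B.\arabic{thm}}

In this appendix, ``smooth'' means infinitely differentiable. The quantities $\rho$, $V$, $\fpf$, and $\ROC^*$ depend only on the law of $\eta(\bX)$. Fix a smooth positive density $g_0$ on $[0,1]$ with so much mass in $T$ that $\fpf(\min T)>\max U$ and $\fpf(\max T)<\min U$. Conditions (C3) and (C4) hold, for $L$ large, for every density close enough to $g_0$ in the H\"older norm of order $\nu-2$. Let $\tau$ be the point at which $\fpf(\tau)$ is the midpoint of $U$.

By (\ref{regret}), $V(t)=\max_u\{\rho(1-t)\ROC^*(u)-(1-\rho)tu\}$, with the maximum at $u=\fpf(t)$. Consequently, for two densities close to $g_0$ with the same mean, and for $t$ close to $\tau$,
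\begin{equation}\label{transfer}
|V_1(t)-V_0(t)|\le\|\ROC^*_1-\ROC^*_0\|_U .
\end{equation}

\subsection*{Two families of distributions}

Let $s<p$ and fix $k\ge2$. Take $h\to0$ and integers $M\to\infty$ with $Mh\to0$. In this appendix we set
\[
a=h^s,\qquad b=(Mh)^p,\qquad w=a+b/(4M),\qquad \varrho=6\sqrt p\,Mh .
\]
Choose a smooth $\varphi\ge0$ with compact support in $(-1,1)^p$, $\varphi(0)>0$, and $|\partial_1\varphi|\le1/2$. Choose a smooth $\chi:\mathbb{R}\to[0,1]$ with compact support in $(0,1)$ and $\chi=1$ on $[1/4,3/4]$. Put $c_0=\min g_0/6$. The support of $\bX$ will consist of small cells near the origin and two cones.

\emph{Cells.} For $0\le l<M^p$, with base-$M$ expansion $l=l_1M^{p-1}+\cdots+l_p$, let
\[
\bx_l=4h\,(l/M^{p-1},\,l_2,\ldots,l_p).
\]
Cell $l$ is $\bx_l+[-h,h]^p$. It carries probability $c_0h^p$, spread uniformly. The doubled cubes $\bx_l+(-2h,2h)^p$ are disjoint and lie in the ball $|\bx|\le\varrho$. Write $l=ik+j$ with $0\le j<k$, and call $i$ the group of the cell. Each group has a phase $\omega_i$. On cell $l$, with $\by=(\bx-\bx_l)/h$, define
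\begin{equation}\label{cell}
\eta(\bx)=\tau_i+wy_1+a\chi_i\cos(\omega_i+2\pi j/k)\,\varphi(\by),
\end{equation}
where $\tau_i=\tau+ikh^p$ and $\chi_i=\chi\{(\tau_i-\tau)/b\}$. The last group may be incomplete, but its $\chi_i$ is zero for large $n$.

In family $H\in\{0,1\}$, every phase belongs to
\[
\Omega_H=\{(2j+H)\pi/k:\ 0\le j<k\}.
\]
A trigonometric polynomial of degree less than $k$ has the same average over $\Omega_0$ and $\Omega_1$. The function $\cos^k\omega$ does not, because $\cos k\omega=(-1)^H$ on $\Omega_H$.

Within a complete group, the $k$ cosines in (\ref{cell}) are a permutation of the numbers $\cos\omega$, $\omega\in\Omega_H$. So the contribution $\bar g_H$ of the cells to the density of $\eta(\bX)$ is the same for all members of family $H$. To bound it, let $q(\cdot,\lambda)$ be the density of $y_1+\lambda\varphi(\by)$ for $\by$ uniform on $[-1,1]^p$ and $|\lambda|\le1$. The map $y_1\mapsto y_1+\lambda\varphi(\by)$ has derivative at least $1/2$ and is the identity near $\pm1$. Therefore $q\le1$, and $q(z,\lambda)-q(z,0)$ is smooth in $(z,\lambda)$ and vanishes for $|z|\ge1$. At most $2w/h^p+k$ cells contribute to $\bar g_H$ at any point, each by at most $c_0h^p/w$. Since $h^p/w\le h^{p-s}\to0$, eventually $\bar g_H\le3c_0\le g_0/2$.

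\emph{Cones.} Let $\mathcal{C}_\pm=\{\bx:2\varrho\le|\bx|\le1,\ \pm x_1\ge|\bx|/2\}$ and
\[
\phi(\bx)=\frac{|\bx|^p-(2\varrho)^p}{1-(2\varrho)^p}.
\]
Under the uniform law on either cone, $\phi$ is uniform on $[0,1]$. Set $\eta=\tau+(1-\tau)\phi$ on $\mathcal{C}_+$ and $\eta=\tau-\tau\phi$ on $\mathcal{C}_-$. Give $\bX$ the density $(g_0-\bar g_0)\{\eta(\bx)\}/\mathrm{vol}(\mathcal{C}_\pm)$, multiplied by $1-\tau$ on $\mathcal{C}_+$ and by $\tau$ on $\mathcal{C}_-$.

The law of $\bX$ is then the same throughout both families. The density of $\eta(\bX)$ is exactly $g_0$ in family $0$ and is $g_1=g_0+\bar g_1-\bar g_0$ in family $1$.

\begin{lem}\label{member}
There is an $L$, not depending on $k$, such that both families satisfy (C1) and (C2) for all large $n$.
\end{lem}

\begin{proof}
The density of $\bX$ lies between two positive constants on its support. A ball of radius at most one centered in a cone has a fixed fraction of its volume in that cone. A ball centered in a cell has a fixed fraction of its volume in the cells if its radius is at most $4\varrho$, and in the cones if its radius is between $4\varrho$ and one. This gives (C1).

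For (C2), take smooth functions $\zeta_1$ and $\zeta_2$ with $\zeta_1=0$ on $[0,1]$, $\zeta_1=1$ on $[2,\infty)$, $\zeta_2=1-\tau$ on $[1/2,1]$, and $\zeta_2=-\tau$ on $[-1,-1/2]$. Put
\[
\eta_0(\bx)=\tau+\tfrac14(Mh)^{p-1}x_1\{1-\zeta_1(|\bx|/\varrho)\}+\zeta_1(|\bx|/\varrho)\,\zeta_2(x_1/|\bx|)\,\phi(\bx).
\]
On $|\bx|\le2$, its derivatives of order $1\le i\le p$ are $O\{\max(|\bx|,\varrho)^{p-i}\}=O(1)$. It agrees with $\eta$ on the cones, and on cell $l$ it equals $\tau+lh^p+by_1/(4M)$.

On each cell, $\eta-\eta_0$ is therefore a combination of $1$, $y_1$, and $\varphi(\by)$ with coefficients bounded by $\max(kh^p,a)$, which equals $h^s$ for large $n$. Extend it by a fixed smooth cutoff in $\by$ supported in $(-2,2)^p$. These extensions have disjoint supports, and their sum has bounded H\"older norm of order $s$. A fixed cutoff outside the unit ball completes the extension to $\mathbb{R}^p$.
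\end{proof}

The next lemma shows that, although the cells act on the law of $\eta(\bX)$ at scale $w$, the two densities differ by a function that is smooth at the larger scale $b$.

\begin{lem}\label{diff}
Suppose that $a/b\to0$. Then $g_0$ and $g_1$ have the same mean, they agree outside $[\tau-b,\tau+2b]$ for large $n$, and there is a constant $c_k\ne0$ such that
\[
(g_1-g_0)(\tau+bx)=(a/b)^k\big\{c_k(\chi^k)^{(k)}(x)+o(1)\big\}.
\]
The $o(1)$ term and each of its derivatives in $x$ tend to zero uniformly.
\end{lem}

\begin{proof}
Define
\[
G(z,\lambda)=\sum_{\omega\in\Omega_1}q(z,\lambda\cos\omega)-\sum_{\omega\in\Omega_0}q(z,\lambda\cos\omega).
\]
This function is smooth and vanishes for $|z|\ge1$. The sums of $\cos^j\omega$ over $\Omega_0$ and $\Omega_1$ agree for $j<k$, so Taylor's formula in $\lambda$ gives $G=\lambda^k\widetilde G$ with $\widetilde G$ smooth. The $j$th moment of $q(\cdot,\lambda)$ is a polynomial of degree $j$ in $\lambda$ with leading coefficient $\E\varphi(\by)^j>0$. Hence, for every $\lambda$,
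\begin{equation}\label{moments}
\int z^j\widetilde G(z,\lambda)\,dz=0\quad(0\le j<k),\qquad \int z^k\widetilde G(z,\lambda)\,dz=\mu,
\end{equation}
for a constant $\mu\ne0$. Put $F(z,x)=\chi(x)^k\,\widetilde G\{z,(a/w)\chi(x)\}$. It is supported in $[-1,1]\times[0,1]$, and each of its derivatives is bounded uniformly in $n$. By (\ref{cell}),
\[
(g_1-g_0)(t)=\frac{c_0}{k}\Big(\frac aw\Big)^k\cdot\frac{kh^p}{w}\sum_{i\in\mathbb{Z}}F\Big(\frac{t-\tau_i}{w},\frac{\tau_i-\tau}{b}\Big).
\]
The claims about the mean and the support follow from (\ref{moments}) and $w/b\to0$.

With $t=\tau+bx$, the factor after the dot is a Riemann sum, with mesh $kh^p/w\le kh^{p-s}$, for
\[
I(x)=\int F(z,\,x-wz/b)\,dz .
\]
By Poisson summation, a Riemann sum with mesh $\Delta$ for a smooth compactly supported $f$ has error at most $C_N\Delta^N\|f^{(N)}\|_1$ for every $N\ge2$. Differentiating $j$ times in $t$ replaces $F$ by $w^{-j}\partial_1^jF$ in both the sum and the integral, and $w\ge h^s$. So the error and each of its derivatives are smaller than any power of $h$. They are negligible compared with $(a/b)^k\ge h^{sk}$.

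Finally, expand $F(z,x-wz/b)$ to order $k$ in its second argument. By (\ref{moments}), the terms of order less than $k$ integrate to zero, which leaves
\[
I(x)=\frac{(-w/b)^k}{k!}\big\{\mu\,(\chi^k)^{(k)}(x)+O(w/b)\big\}.
\]
The same expansion holds for each derivative in $x$. Multiplying by $(c_0/k)(a/w)^k$ completes the proof.
\end{proof}

Let $Q_H$ be the law of the sample when the phases are drawn independently and uniformly from $\Omega_H$.

\begin{lem}\label{kl}
If $nh^pa^2\le1$, the Kullback--Leibler divergence satisfies
\[
\mathrm{KL}(Q_1,Q_0)\le C_k\,b\,h^{-p}(nh^pa^2)^k .
\]
\end{lem}

\begin{proof}
Condition on the covariates, whose law is common to $Q_0$ and $Q_1$. Labels in different groups are then independent, and labels in the cones have the same law under both. It suffices to bound the divergence for one group and sum over the at most $M^p=bh^{-p}$ groups.

Suppose the group contains $N$ observations. As reference law for their labels, use (\ref{cell}) without its last term. The likelihood ratio of $Q_H$ is
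\[
\mathcal{L}_H=\frac1k\sum_{\omega\in\Omega_H}\prod_{l=1}^N\{1+\xi_l\cos(\omega+2\pi j_l/k)\},
\]
where $j_l$ identifies the cell of observation $l$. The $\xi_l$ do not depend on $\omega$. Under the reference law they are independent and centered, and $|\xi_l|\le Ca$ because $\eta$ is close to $\tau\in(0,1)$ on the cells.

Expand the product. Terms with fewer than $k$ factors cancel in $\mathcal{L}_1-\mathcal{L}_0$, and the remaining terms are orthogonal. Thus, under the reference law,
\[
\E(\mathcal{L}_1-\mathcal{L}_0)^2\le4\sum_{j\ge k}\binom Nj(Ca^2)^j\le4\binom Nk(Ca^2)^ke^{Ca^2N}.
\]
Each cosine averages to zero over $\Omega_0$. Jensen's inequality and $\log(1+x)\ge x-x^2$, valid for $|x|\le1/2$, therefore give $\mathcal{L}_0\ge e^{-Ca^2N}$. The divergence for the group is at most
\[
\E\{(\mathcal{L}_1-\mathcal{L}_0)^2/\mathcal{L}_0\}\le4\binom Nk(Ca^2)^kz^N,\qquad z=e^{2Ca^2}.
\]
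Here $N$ is binomial with success probability $\pi_0=kc_0h^p$, so
\[
\E\Big\{\binom Nkz^N\Big\}=\binom nk(\pi_0z)^k\{1+\pi_0(z-1)\}^{n-k}\le C_k(nh^p)^k,
\]
where the last step uses $nh^pa^2\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{minimax}(ii)]
Suppose first that $r<1/2$. Then $s<\theta(\nu)p\le p/2$, so the construction applies. Fix $k$ with $r_k<\beta'$, and define
\[
b_0=n^{-r_k/\nu},\qquad h^{sk}=b_0^{\nu+k-2}/\log n,\qquad M=\lceil b_0^{1/p}/h\rceil .
\]
Since $h^p\le h^s=o(b_0)$, we have $M\to\infty$ and $b/b_0\to1$. Also $(a/b)^k\sim b^{\nu-2}/\log n\to0$. By Lemma~\ref{diff}, the H\"older norm of order $\nu-2$ of $g_1-g_0$ is $O(1/\log n)$. Together with Lemma~\ref{member}, this shows that both families eventually lie in $\mathcal{P}$, with an $L$ that does not depend on $k$.

Integrating the formula of Lemma~\ref{diff} twice from the right gives, for $-1\le x\le2$,
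\[
(V_1-V_0)(\tau+bx)=b^2(a/b)^k\big\{c_k(\chi^k)^{(k-2)}(x)+o(1)\big\}.
\]
The function $(\chi^k)^{(k-2)}$ is not identically zero. By (\ref{transfer}), the optimal curves of the two families are at distance at least $c\,n^{-r_k}/\log n$, which eventually exceeds $2n^{-\beta'}$. On the other hand, by (\ref{rk}),
\[
bh^{-p}(nh^pa^2)^k=b\,n^k\,(h^{sk})^{2+(p/s)(1-1/k)}\le\frac{C\,n^k\,b_0^{\nu k/r_k}}{\log^2n}=\frac{C}{\log^2n}.
\]
As $bh^{-p}\ge1$, this implies $nh^pa^2\le1$ for large $n$. Lemma~\ref{kl} and Pinsker's inequality show that the total variation distance between $Q_0$ and $Q_1$ tends to zero.

If $r=1/2$, take instead $\eta(\bx)=(1+x_1)/2$ on $[-1,1]^p$, with design densities $2^{-p}g_H\{\eta(\bx)\}$. Here $g_1=g_0+\chi_0''/(\sqrt n\log n)$, for a fixed nonzero smooth $\chi_0$ supported close to $\tau$. Both distributions lie in $\mathcal{P}$, and the laws $Q_0$ and $Q_1$ of the sample have divergence $O(\log^{-2}n)$. Since $V_1-V_0=\chi_0/(\sqrt n\log n)$, the optimal curves are again more than $2n^{-\beta'}$ apart.

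In either case, an estimator cannot be within $n^{-\beta'}$ of both curves. Its two error probabilities under $Q_0$ and $Q_1$ therefore sum to at least $1-o(1)$. A uniformly valid band contains both curves with $Q_0$-probability at least $1-2\gamma-o(1)$, and its maximal width then exceeds $n^{-\beta'}$. Each $Q_H$ is a mixture of sampling laws from $\mathcal{P}$, so both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{fitted}]
Use family $0$ with $k=2$, $h=(n\log n)^{-1/(2s+p)}$, and $M=\lceil a^{1/p}/h\rceil$. Then $b\sim w\sim a$ and $nh^pa^2\to0$. Every member of the family has score density $g_0$ and lies in $\mathcal{P}$. Put $t=\tau+b/2$ and $u=\fpf(t)$, so that $u\in U$ for large $n$. Draw the phases independently and uniformly from $\Omega_0=\{0,\pi\}$.

Choose $0<c_1<1/4$ with $\varphi(\by)\ge4c_1$ for $|\by|\le c_1$, and consider the groups with $|\tau_i-t|\le c_1a$. They have $\chi_i=1$, and there are $N\ge c\,ah^{-p}$ of them, which is at least a positive power of $n$. On the part $|\by|\le c_1$ of the first cell of such a group, $\eta-t$ has the sign of $\cos\omega_i$ and absolute value at least $c_1a$. So, for any classifier, this cell contributes at least $c\,ah^p$ to the right side of (\ref{regret}) for at least one of the two values of $\omega_i$.

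Given the data, the phases are independent. The expected divergence between the two laws of the labels in a group is $O(nh^pa^2)=o(1)$. Hence, with probability tending to one, at least half of the $N$ groups have both posterior probabilities in $[1/3,2/3]$. On that event, Hoeffding's inequality shows that any classifier chosen from the data makes (\ref{regret}) at least $c'a^2$, except with posterior probability $e^{-cN}$. A union bound extends this to all $n^C$ classifiers, and linearity extends it to their mixtures.

Since $V(t)=\rho(1-t)\ROC^*(u)-(1-\rho)tu$, a mixture $D$ with $\fpf_D\le u$ then satisfies $\ROC^*(u)-\se_D\ge c'a^2$, which exceeds $n^{-\beta'}$ for large $n$. This holds with probability tending to one on average over the phases, and therefore for some choice of the phases.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}

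\item Audibert, J.-Y. and A.~B. Tsybakov (2007). Fast learning rates for plug-in classifiers. \emph{Annals of Statistics} 35, 608--633.

\item Bickel, P.~J. and Y. Ritov (1988). Estimating integrated squared density derivatives: Sharp best order of convergence estimates. \emph{Sankhy\=a, Series A} 50, 381--393.

\item Birg\'e, L. and P. Massart (1995). Estimation of integral functionals of a density. \emph{Annals of Statistics} 23, 11--29.

\item Cl\'emen\c{c}on, S. and N. Vayatis (2010). Overlaying classifiers: A practical approach to optimal scoring. \emph{Constructive Approximation} 32, 619--648.

\item Feng, K., H. Hong, and D. Nekipelov (2024). Statistical inference of optimal allocations I: Regularities and their implications. arXiv:2403.18248.

\item Gin\'e, E. and A. Guillou (2002). Rates of strong uniform consistency for multivariate kernel density estimators. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 38, 907--921.

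\item Hsieh, F. and B.~W. Turnbull (1996). Nonparametric and semiparametric estimation of the receiver operating characteristic curve. \emph{Annals of Statistics} 24, 25--40.

\item Hsu, Y.-C. and R.~P. Lieli (2021). Inference for ROC curves based on estimated predictive indices. arXiv:2112.01772.

\item Kerkyacharian, G. and D. Picard (1996). Estimating nonquadratic functionals of a density using Haar wavelets. \emph{Annals of Statistics} 24, 485--507.

\item Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113, 221--253.

\item Levy, J. and M.~J. van der Laan (2018). Kernel smoothing of the treatment effect CDF. arXiv:1811.06514.

\item Luckett, D.~J., E.~B. Laber, S.~S. El-Kamary, C. Fan, R. Jhaveri, C.~M. Perou, F.~M. Shebl, and M.~R. Kosorok (2018). Receiver operating characteristic curves and confidence bands for support vector machines. arXiv:1807.06711.

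\item Luedtke, A.~R. and M.~J. van der Laan (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Annals of Statistics} 44, 713--742.

\item McIntosh, M.~W. and M.~S. Pepe (2002). Combining several screening tests: Optimality of the risk score. \emph{Biometrics} 58, 657--664.

\item Nemirovski, A. (2000). Topics in non-parametric statistics. In \emph{Lectures on Probability Theory and Statistics}, Lecture Notes in Mathematics 1738. Berlin: Springer.

\item Newey, W.~K. and J.~M. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

\item Pepe, M.~S. (2003). \emph{The Statistical Evaluation of Medical Tests for Classification and Prediction}. Oxford: Oxford University Press.

\item Robins, J., L. Li, E. Tchetgen, and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}, pp.\ 335--421. Institute of Mathematical Statistics.

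\item Shi, K., Q. Wang, and C. Ma (2026). When are trade-off functions testable from finite samples? arXiv:2605.10774.

\item Tsirel'son, V.~S. (1975). The density of the distribution of the maximum of a Gaussian process. \emph{Theory of Probability and Its Applications} 20, 847--856.

\end{list}

\end{document}
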